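\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{center}{\large\bf Fluctuation formula for the elliptic plasma\\ through the Hermitian limit}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Forrester's Gaussian fluctuation formula, with its bulk and surface terms, is proved for smooth linear statistics of the two-dimensional one-component plasma in a quadrupolar field, at every fixed coupling $\Gamma>0$ and with an error $O(N^{-\kappa})$ that is uniform in the ellipticity $0\le\tau<1$. This covers the whole passage from a disk to a line, including weak non-Hermiticity. The formula is also proved in small windows holding at least $N^\varepsilon$ particles. The position of the window is arbitrary if it contains a disk, inside the ellipse, with that many particles. Otherwise the position must avoid the ends of the ellipse and an exceptional set of small measure.
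\end{quote}

A linear statistic of the eigenvalues $z_1,\dots,z_N$ of a random matrix is a sum $S=\sum_j a(z_j)$. In the classical ensembles its variance stays bounded as $N\to\infty$ when $a$ is smooth, whether the eigenvalues lie on a line or fill a region of the plane. The Coulomb gas picture explains both facts by screening, the conductor being a wire in one case and a plate in the other. The almost Hermitian matrices of Fyodorov, Khoruzhenko and Sommers \cite{FKS} join the two cases, since their spectrum is an ellipse which narrows as $N$ grows. The question addressed here is whether one fluctuation formula holds throughout this collapse, at couplings where there is no determinantal structure.

Forrester \cite{F} proved a Gaussian law for radial statistics of the Ginibre ensemble, and predicted the variance for a general statistic, a general coupling $\Gamma$ and a fixed ellipse. The prediction was proved at $\Gamma=2$ by Rider and Vir\'ag \cite{RV} and by Ameur, Hedenmalm and Makarov \cite{AHM}. For all $\Gamma$ it was proved by Lebl\'e and Serfaty \cite{LS} and, in the bulk, by Bauerschmidt, Bourgade, Nikula and Yau \cite{BBNY}. The last two papers and \cite{S} also treat small windows in the bulk. Their estimates depend on the confining potential, which in our problem degenerates. On the line the corresponding results are due to Johansson \cite{J} and, in small windows, to Bekerman and Lodhia \cite{BL}. The closest work is that of Akemann, Duits and Molag \cite{ADM}, who obtained an interpolating variance and central limit theorem for ellipses of width $N^{-p}$, $0<p<1$, at $\Gamma=2$. We treat every coupling and every width.

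Let $0\le\tau<1$, $A=1+\tau$, $B=1-\tau$ and $z=x+iy$. The plasma has p.d.f.\ proportional to $e^{-\Gamma H}$ on $\C^N$, where
\begin{equation}\label{H}
H=-\sum_{j<k}\log|z_j-z_k|+\sum_jV(z_j),\qquad V(z)=\frac N2\Big(\frac{x^2}A+\frac{y^2}B\Big).
\end{equation}
At $\Gamma=2$ this is the eigenvalue p.d.f.\ of \cite{FKS}. Let $E$ be the filled ellipse bounded by $z(\theta)=A\cos\theta+iB\sin\theta$, and let $\mu$ be the measure of constant density $\rho=N/(\pi AB)$ on $E$. The variance predicted in \cite{F} is
\begin{equation}\label{var}
\sigma^2=\frac1{2\pi\Gamma}\int_E|\nabla a|^2\,dx\,dy+\frac2\Gamma\sum_{k\ge1}k|\hat a_k|^2,\qquad a(z(\theta))=\sum_k\hat a_ke^{ik\theta}.
\end{equation}
We say that \emph{the fluctuation formula holds with error} $\mathcal E$ if, for all real $k$,
\[
|\operatorname{Var}S-\sigma^2|\le\mathcal E,\qquad
\big|\langle e^{ik(S-\langle S\rangle)}\rangle-e^{-k^2\sigma^2/2}\big|\le(|k|+k^2)\,\mathcal E .
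\]

\begin{theorem}\label{T1}
There is an absolute constant $\kappa>0$ such that, for every $\Gamma>0$ and every real $a\in C_c^\infty(\C)$, the fluctuation formula holds with error $CN^{-\kappa}$ for all $N$ and all $0\le\tau<1$. The constant $C$ depends only on $\Gamma$ and $a$.
\end{theorem}

Write $D(z,s)$ for the disk of centre $z$ and radius $s$.

\begin{theorem}\label{T2}
Fix $\Gamma>0$, $0<\varepsilon\le1/10$ and a real $f\in C_c^\infty(\C)$. There are $\kappa=\kappa(\varepsilon)>0$ and $C=C(\Gamma,\varepsilon,f)$ such that the following hold for all $N$, all $0\le\tau<1$ and all $a(z)=f((z-z_0)/\ell)$ with $z_0\in E$, $0<\ell\le1$.

{\rm(i)} If $E\cap D(z_0,\ell)$ contains a disk of $\mu$-mass $N^\varepsilon$, the fluctuation formula holds with error $CN^{-\kappa}$, and
\begin{equation}\label{mean}
\Big|\langle S\rangle-\int a\,d\mu-\frac1{2\pi}\Big(\frac1\Gamma-\frac14\Big)\int_E\Delta a\,dx\,dy\Big|\le CN^{-\kappa}.
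\end{equation}

{\rm(ii)} There is a set $\mathcal X\subset\mathbb R$ of measure at most $CN^{-\kappa}$, depending only on $N,\tau,\Gamma,\varepsilon$, such that the fluctuation formula holds with error $CN^{-\kappa}$ whenever $\mu(D(z_0,\ell))\ge N^\varepsilon$, $|\Re z_0|\le(1-\varepsilon)A$ and $\Re z_0\notin\mathcal X$. The set is empty if $N(1-\tau)\ge N^{\varepsilon/400}$.
\end{theorem}

We have not been able to remove $\mathcal X$. Part (i) has no exceptional set, and it allows windows on the boundary and at the ends of $E$. For $z_0=0$ and $1-\tau\asymp N^{-p}$, $0\le p<1$, it covers all scales $\ell\asymp N^{-q}$ with $0\le q<(1+p)/2$, the upper limit being the interparticle spacing. If in this setting $\ell\to0$ and $B/\ell\to b<\infty$, then $S-\langle S\rangle$ tends to a Gaussian of variance
\[
\frac1{2\pi\Gamma}\int_{|y|<b}|\nabla f|^2\,dx\,dy+\frac1{4\pi^2\Gamma}\sum_\pm\iint\Big(\frac{f(x\pm ib)-f(x'\pm ib)}{x-x'}\Big)^2dx\,dx' .
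\]
To see this, write the surface term of (\ref{var}) as
$(4\pi^2\Gamma)^{-1}\iint|a(z(\theta))-a(z(\theta'))|^2|e^{i\theta}-e^{i\theta'}|^{-2}d\theta\,d\theta'$
and rescale near $\theta=\pm\pi/2$. The crossover found in \cite{ADM} thus occurs at every coupling.

The proofs use the loop equation, as in \cite{J,AHM,BBNY}. Its troublesome term is a local stress, which in \cite{LS,BBNY} is controlled by expanding the free energy. We use instead the fact that a rearrangement of the particles which preserves Lebesgue measure is unlikely to lower the energy by much. For a wide ellipse the rearrangement is an oblique reflection. For a narrow one it is an exchange of particles between two independent copies of the plasma.

\medskip
We first need a bound on the electrostatic potential which is uniform in $\tau$. From now on $N$ is large, and constants may depend on $\Gamma,\varepsilon,f$ but not on $\tau,z_0,\ell$. Vectors are identified with complex numbers. Put $L=(\log N)^2$, $\lambda=\rho^{-1/2}$, $d(z)=\operatorname{dist}(z,E)$, $\nu=\sum_j\delta_{z_j}-\mu$, $\nu(\varphi)=\int\varphi\,d\nu$, and
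\[
U(z)=\int\log|z-w|\,d\mu(w),\qquad u(z)=\int\log|z-w|\,d\nu(w),\qquad\zeta=V-U-N/2 .
\]
Outside $E$ write $z=e^{\xi+i\theta}+\tau e^{-\xi-i\theta}$ with $\xi>0$. Then $U=V-N/2$ in $E$ and $U=N(\xi+\frac12\tau e^{-2\xi}\cos2\theta)$ outside. Indeed, these expressions match to first order on $\partial E$, and have the correct Laplacian and behaviour at infinity. So $\zeta=0$ on $E$, while outside
\begin{equation}\label{zeta}
\zeta=N\Big[\sinh\xi\cosh\xi-\xi+\sinh^2\xi\,\Big(\frac BA\cos^2\theta+\frac AB\sin^2\theta\Big)\Big]\ge0 .
\end{equation}
Moreover
\begin{equation}\label{zb}
|\nabla U|\le N,\qquad|\nabla\zeta|\le2\pi\rho\,d,\qquad\zeta\ge c(x^2+y^2/B)-C .
\end{equation}
For the second bound, note that outside $E$ we have $2\partial\zeta=\pi\rho(\bar z-\tau e^{\xi+i\theta}-e^{-\xi-i\theta})$, where the last two terms form a holomorphic function of $z$ with derivative of modulus at most $1$. The third follows from $\zeta\ge\zeta/N$ and $U\le N\log(|z|+2)$.

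An event has \emph{overwhelming probability} if it fails with probability $O(N^{-p})$ for every $p$, uniformly in all parameters. The first half of the next proof is a weighted polynomial argument of the kind used by Ameur \cite{Am}. For the disk, the maximum of $u$ in the bulk is determined to leading order in \cite{LLZ}.

\begin{lemma}\label{L1}
With overwhelming probability, $\zeta(z_j)\le L$ and $|x_j-x_k|\ge e^{-L}$ for all $j\ne k$, and $\int_D|u|\,dx\,dy\le CLs^2$ for every disk $D$ of radius $s\ge N^{-2}$.
\end{lemma}

\begin{proof}
Let $u_j=u-\log|\cdot-z_j|$. Given the other particles, $z_j$ has density proportional to $e^{\Gamma(u_j-\zeta)}$. The function $u_j$ is subharmonic off $E$ and tends to $-\infty$, so it attains its maximum at some $z_*\in E$. By (\ref{zb}), the modulus of $\prod_{k\ne j}(z-z_k)$ on $D(z_*,1/N)$ is at most $e$ times its value at $z_*$. Cauchy's estimate then gives $u_j\ge\max u_j-C$ on $D(z_*,c/N)$. The part of this disk within distance $\lambda$ of $E$ has area $\gtrsim N^{-1}\min(\lambda,N^{-1})\gtrsim N^{-2}B^{1/2}$, and there $\zeta\le\pi$. Hence the conditional density is at most
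\begin{equation}\label{cond}
CN^2\exp\big(-\Gamma(\max u_j-u_j)-\Gamma\zeta/2\big)\,B^{-1/2}e^{-c(x^2+y^2/B)} .
\end{equation}
This gives the first two assertions. It also gives $u_j(z_j)\ge\max u_j-L$ for all $j$, with overwhelming probability.

On this event all $|z_j|\le3$, by (\ref{zeta}). Let $M=\max_{|z|\le4}u$. Since $u$ is harmonic for $|z|>3$ and vanishes at infinity, $M=\sup_\C u\ge0$. Also $u_j(z_j)\ge M-\log7-L$. On $D_j=D(z_j,e^{-3L})$ the function $u_j$ varies by at most $1$, because the particles are separated. Thus
\[
u\ge M-2L+\log|z-z_j|\ \text{ in }D_j,\qquad u\ge M-5L\ \text{ on }\partial D_j .
\]
On the Riemann sphere with the $D_j$ removed, $u$ is superharmonic, so $u\ge M-5L$ there. Evaluation at infinity gives $M\le5L$. Hence $|u|\le5L$ off the $D_j$, and the $D_j$ contribute less than $N^{-4}$ to $\int|u|$.
\end{proof}

Write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log N)^CY$ with overwhelming probability. By (\ref{cond}) the moments of $y_j^2/B$ are bounded by powers of $N$, and the same is true of every variable that we shall average. So, up to additive errors $O(N^{-p})$, our bounds also hold in the norm $\|X\|=\langle|X|^2\rangle^{1/2}$, and they may be integrated over auxiliary parameters.

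An \emph{$s$-bump of height $M$} at $z$ is a smooth function supported in $D(z,Cs)$ whose derivatives of each order $j$ are $O(Ms^{-j})$. Since $\Delta u=2\pi\nu$, Lemma \ref{L1} gives, for $s,t\ge N^{-2}$,
\begin{equation}\label{block}
\nu(\varphi)\prec M,\qquad\iint K\,d\nu\,d\nu\prec M .
\end{equation}
Here $\varphi$ is an $s$-bump of height $M$, and $K(z,w)$ is supported in a product of disks of radii $Cs$ and $Ct$, with $|D_z^iD_w^jK|\lesssim Ms^{-i}t^{-j}$ for $i,j\le2$. In particular $D(z,s)$ contains at most $\mu(D(z,2s))+O(L)$ particles.

By (\ref{zeta}), a particle outside $E$ satisfies
\begin{equation}\label{out}
\xi\prec N^{-1/3},\qquad\xi(B+|\sin\theta|)\prec\lambda,\qquad d\lesssim\xi(B+|\sin\theta|+\xi).
\end{equation}
So $d\prec\lambda$ unless $\xi>B+|\sin\theta|$, in which case we call it an \emph{end particle}. End particles occur only if $B\prec N^{-1/3}$, and they lie within $O_\prec(N^{-2/3})$ of $\pm A$. Their number is $\prec1$, because $\mu(D(\pm A,s))\lesssim Ns^{3/2}$.

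\medskip
Next we recall how the loop equation gives a Gaussian law; compare \cite{J,LZ}. For a smooth compactly supported vector field $\psi$ put
\[
k_\psi(z,w)=\frac{\psi(z)-\psi(w)}{z-w},\qquad
W=\sum_j\Big(\psi\cdot\nabla V-\frac1\Gamma\dv\psi\Big)(z_j)-\frac12\sum_{j\ne k}\Re k_\psi(z_j,z_k).
\]
Changing variables $z_j\mapsto z_j+t\psi(z_j)$ and differentiating at $t=0$ gives
\[
\Gamma\langle WF(S)\rangle=\Big\langle F'(S)\sum_j\psi\cdot\nabla a(z_j)\Big\rangle
\]
for smooth $F$. Suppose that, for a deterministic $c_0$ and some $\mathcal E\le1$,
\begin{equation}\label{crit}
\|W-S+c_0\|\le\mathcal E,\qquad\Big\|\sum_j\psi\cdot\nabla a(z_j)-\Gamma\sigma^2\Big\|\le\mathcal E .
\end{equation}
Taking $F=1$ gives $|\langle S\rangle-c_0|\le\mathcal E$. Let $X=S-\langle S\rangle$. Taking $F=X$ gives $\|X\|^2=\sigma^2+O(\mathcal E\|X\|+\mathcal E)$. Taking $F=e^{ikX}$ shows that $\phi(k)=\langle e^{ikX}\rangle$ obeys $\phi'=-k\sigma^2\phi+O(\mathcal E(1+|k|))$.

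Now $2\pi\Gamma\sigma^2$ is the Dirichlet integral of the function which equals $a$ on $E$ and is bounded and harmonic outside. It is therefore at most $\int|\nabla f|^2$. So \emph{the bounds {\rm(\ref{crit})} imply the fluctuation formula with error $O(\mathcal E)$}, and it remains to choose $\psi$.

\medskip
Consider first the situation of Theorem \ref{T2}(i). The support of $a$ lies in a disk $D(z_0,C\ell)$. If this disk meets $\partial E$, we move $z_0$ to $\partial E$ and enlarge $\ell$ by a constant factor. Let $n(s)=\mu(D(z_0,s))$, and let $h(s)$ be the inradius of $E\cap D(z_0,s)$. By convexity and the hypothesis, for $\ell\le s\le t\lesssim1$,
\begin{equation}\label{geo}
n(s)\asymp\rho\,s\,h(s),\qquad h(s)\gtrsim N^{\varepsilon/2}\lambda,\qquad n(t)\le(t/s)^2n(s).
\end{equation}
The hypothesis also forces $NB\gtrsim1$, so $\lambda\gtrsim1/N$. As in \cite{AHM}, we build $\psi$ from a function holomorphic outside $E$. What is needed here is that the bounds survive as $E$ narrows.

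\begin{lemma}\label{L2}
There is a smooth real function $\beta$ on $\C$ with the following properties. On $\partial E$, $a+i\beta$ agrees with a bounded holomorphic function on the exterior of $E$. The field $\psi=(\pi\rho)^{-1}\bar\partial(a+i\beta)$ is a sum of $O(\log N)$ terms, each an $s$-bump of height $s/n(s)$ at $z_0$ or $\bar z_0$, for some $\ell\le s\lesssim1$.
\end{lemma}

\begin{proof}
The term $(\pi\rho)^{-1}\bar\partial a$ has the required form. If $a$ is supported inside $E$, take $\beta=0$. Otherwise, by symmetry, let $z_0=z(\theta_0)$ with $0\le\theta_0\le\pi/2$. For $|\theta-\theta'|\le\pi$,
\begin{equation}\label{chord}
|z(\theta)-z(\theta')|\asymp|\theta-\theta'|\Big(B+\Big|\sin\frac{\theta+\theta'}2\Big|\Big).
\end{equation}
Put $s(\vartheta)=\vartheta(B+\theta_0+\vartheta)$ and define $\vartheta_0$ by $s(\vartheta_0)=\ell$. Call a function on the circle a $\vartheta$-piece if it is supported within $O(\vartheta)$ of $\pm\theta_0$ and its $j$th derivatives are $O(\vartheta^{-j})$. By (\ref{chord}), $a(z(\theta))$ is a $\vartheta_0$-piece.

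Up to sign, $\beta(z(\theta))$ is to be the conjugate function of $a(z(\theta))$. The cotangent kernel shows that its $j$th derivative is $O(\vartheta_0(\vartheta_0+\operatorname{dist}(\theta,\pm\theta_0))^{-1-j})$. It is thus a sum of $\vartheta$-pieces over dyadic $\vartheta_0\le\vartheta\lesssim1$. It suffices to extend each piece from $\partial E$ by $s$-bumps of height $\rho s^2/n(s)$, where $s=s(\vartheta)$.

Suppose $\vartheta\le B$. On the support of the piece $|z'(\theta)|\asymp s/\vartheta$ and $\vartheta^j|z^{(j)}(\theta)|\lesssim s$. By (\ref{chord}), $|z(\theta)-z(\theta')|\gtrsim s\min(1,|\theta-\theta'|/\vartheta)$ for $\theta$ in the support and $|\theta-\theta'|\le\pi$. After magnification by $1/s$, these arcs therefore have uniformly smooth tubular neighbourhoods of fixed width which the rest of $\partial E$ avoids. Extend the piece to be constant along normals, and cut off. The height is $1\lesssim\rho s^2/n(s)$.

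Suppose $\vartheta>B$, so that $s\asymp\vartheta(\theta_0+\vartheta)$. Split the piece into even and odd parts in $\theta$, and write it as
\[
g_1(x)+\frac y{B(\theta_0+\vartheta)}\,g_2(x),\qquad x=A\cos\theta,\quad y=B\sin\theta .
\]
Here $g_1,g_2$ can be taken supported in $|x-\Re z_0|\lesssim s$, with $j$th derivatives $O(s^{-j})$. If $\theta_0/\vartheta$ is large this is clear, because $|dx/d\theta|\asymp s/\vartheta$ on the support. Otherwise use Whitney's theorem \cite{W} that a smooth even function of $t$ is a smooth function of $t^2$, with $j$ derivatives of the latter controlled by $2j$ of the former. We apply it with $t=\vartheta^{-1}\sin(\theta/2)$, and at both ends of $E$ if $\vartheta\asymp1$. Cutting off at $|y|\asymp s$ now gives an $s$-bump of height $\vartheta/B$. This suffices, since $n(s)\lesssim\rho sB(\theta_0+\vartheta)\asymp\rho s^2B/\vartheta$.
\end{proof}

Write $Q[K]=\iint_{z\ne w}K\,d\nu\,d\nu$. Substituting $\sum_j\delta_{z_j}=\mu+\nu$ and $\nabla V=\nabla U+\nabla\zeta$ in $W$ gives
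\begin{equation}\label{W}
W=\nu(\Xi)-\frac12\Re Q[k_\psi]-\frac1\Gamma\sum_j\dv\psi(z_j),\qquad
\Xi(z)=\Re\int\frac{\psi(w)\,d\mu(w)}{z-w}+\psi\cdot\nabla\zeta(z).
\end{equation}
The quadratic term contains the shear stress, called the anisotropy in \cite{LS} and the angle term in \cite{BBNY}. The next lemma shows that this stress vanishes.

\begin{lemma}\label{L3}
For the field of Lemma \ref{L2}, $\Re Q[k_\psi]+\frac12\sum_j\dv\psi(z_j)\prec N^{-\varepsilon/40}$.
\end{lemma}

\begin{proof}
By linearity we may take $\psi$ to be one $s$-bump of height $s/n$, where $n=n(s)$. In this proof lengths are measured in units of $\lambda$. Then $\rho=1$, and a unit disk contains $\prec1$ particles.

We shall repeatedly cut a kernel $K$ smoothly into the parts $|z-w|\le2$ and $t/2\le|z-w|\le2t$, $t=2,4,\dots$. Suppose $|K|\le M_1$ on the first part, and $t^j|D^jK|\le M_t$ for $j\le4$ on the others. Suppose also that $c_t$ disks of radius $t$ cover the points $z\in\operatorname{supp}\nu$ involved in part $t$. Counting particles for $t=1$, and using a partition of unity and (\ref{block}) for $t\ge2$, we get
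\begin{equation}\label{dy}
Q[K]\prec\sum_tc_tM_t .
\end{equation}

\emph{The reflection.} Put $R=N^{\varepsilon/4}$, $\alpha=R^{-1/10}$, $r=\alpha^2R$, $G(z)=-\log|z|$ and $\Theta(z)=\bar z/z$. The map $x+iy\mapsto e^\alpha y+ie^{-\alpha}x$ is an area preserving involution which fixes the norm $(e^{-\alpha}x^2+e^\alpha y^2)^{1/2}$. Given $\iota\in\{\pm1,\pm i\}$, we can conjugate it by a rotation to get a map $T$ with
\[
G(Tz)-G(z)=\alpha\Re(\iota\Theta(z))+\alpha^2\Theta_1(z),
\]
where $\Theta_1$ is homogeneous of degree $0$ and uniformly smooth on the unit circle. Let $\chi$ be a function of the invariant norm which decreases from $1$ to $0$ as that norm goes from $R$ to $R+r$, with $|D^j\chi|\lesssim r^{-j}$.

Take as origin a point $o$ with $D(o,2R)\subset E$. Choose independent uniform variables $t_j\in(0,1)$, and replace $z_j$ by $Tz_j$ if $\chi(z_j)>t_j$. For fixed $t_j$ this preserves Lebesgue measure on $\C^N$. Let $\delta H$ be the change in $H$, averaged over the $t_j$. By Jensen's inequality $\langle e^{-\Gamma\delta H}\rangle\le1$, so $\delta H\ge-L$ with overwhelming probability.

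Up to a constant, $H=\frac12Q[G(z-w)]+\sum_j\zeta(z_j)$. The move preserves both $\mu$ and $\zeta$. Therefore
\begin{align*}
2\,\delta H={}&Q\big[\chi(z)\chi(w)\{G(Tz-Tw)-G(z-w)\}\big]\\
&+2Q\big[\chi(z)(1-\chi(w))\{G(Tz-w)-G(z-w)\}\big].
\end{align*}
By (\ref{dy}), with $c_t\lesssim R^2/t^2$ and $M_t\lesssim(1+t/r)^4$ for $t\lesssim R$, the contribution of $\alpha^2\Theta_1$ to the first line is $\prec\alpha^2R^2$.

The second line is also $\prec\alpha^2R^2$. To see this, cut smoothly at $|w|\asymp4R$. By (\ref{block}), each dyadic range of larger $|w|$ contributes $\prec\alpha^{-4}$. In the remaining part treat the two logarithms separately, decomposing in $Tz-w$ and in $z-w$ respectively. For $t\le r$ the point $z$ must lie within $O(t)$ of the layer $0<\chi<1$, so $c_t\lesssim Rr/t^2$ and $M_t\prec1$. For $r\le t\lesssim R$ we have $c_tM_t\prec\alpha^{-8}\le Rr$. The singularities in the part $t=1$ cost only a factor $L$. Indeed they are integrable against $\mu$, and by (\ref{cond}) all $|z_j-z_k|$ and $|Tz_j-z_k|$, $j\ne k$, exceed $e^{-L}$ with overwhelming probability. Finally, when (\ref{block}) is applied to the parts of $G(Tz-w)$, the diagonal terms must be removed. They come from particles in the layer, and total $\prec Rr=\alpha^2R^2$.

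Dividing by $\alpha$, we obtain the one-sided bound
\begin{equation}\label{one}
\Re\big(\iota\,Q[\chi(z-o)\chi(w-o)\Theta(z-w)]\big)\ge-O_\prec(\alpha R^2).
\end{equation}

\emph{Averaging over $o$.} Let $\varphi\ge0$ be an $s$-bump of height $1$ with the same centre as $\psi$. Let $\Phi$ be an $s$-bump of height $1$ at $0$ which equals $1$ on $D(0,s)$. Integrate the left side of (\ref{one}) against $\varphi(o)\,d^2o/\int\chi^2$. The admissible centres fill an area $O(n)$. The other centres which contribute lie within $O_\prec(R)$ of $\partial E$ or of an end particle. They fill an area $\prec sR\lesssim\alpha n$, by (\ref{geo}), and for them the left side of (\ref{one}) is trivially $\prec R^2$. So the integral is at least $-O_\prec(\alpha n)$.

The integrated kernel is $(\varphi(z)\Psi(z-w)+K_1)\Theta(z-w)$. Here $\Psi$ is the autocorrelation of $\chi$, normalized by $\Psi(0)=1$. Both $\Psi(z-w)$ and $K_1$ vanish for $|z-w|>4R$, and $|D^j\Psi|\lesssim r^{-j}$, $|D^jK_1|\lesssim(R/s)r^{-j}$.

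By convexity of $E$ and (\ref{out}), the part of $\operatorname{supp}\nu$ within $O(s)$ of the centre of $\psi$ has
\begin{equation}\label{cover}
c_t\prec n/t^2+s/t\lesssim n/t\qquad(1\le t\lesssim s).
\end{equation}
Hence $Q[K_1\Theta]\prec nR/s\lesssim\alpha n$. For the kernel $\varphi(\Phi-\Psi)\Theta$ we may take $M_t\lesssim t/r$ when $t\le r$, $M_t\lesssim(t/r)^4$ when $r\le t\le8R$, and $M_t\lesssim1$ beyond. Its contribution is $\prec n(1/r+\alpha^{-8}/R)\lesssim\alpha n$. Using the four values of $\iota$, we conclude that
\begin{equation}\label{shear}
Q[\varphi(z)\Phi(z-w)\Theta(z-w)]\prec\alpha n .
\end{equation}
By linearity this holds for every complex $s$-bump $\varphi$ of height $1$ with this centre.

\emph{Conclusion.} Averaging the derivatives of $\psi$ along the segment from $w$ to $z$ gives
\[
k_\psi=\Phi(z-w)\{\partial\psi(z)+\bar\partial\psi(z)\Theta(z-w)\}+K_2+(1-\Phi(z-w))k_\psi ,
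\]
where $K_2$ is supported within $O(s)$ of the centre and has $M_t\lesssim t/(sn)$. So $Q[K_2]\prec1/s$, by (\ref{dy}) and (\ref{cover}). The last term contributes $\prec1/n$, by (\ref{block}) with the distant variable decomposed dyadically. The term in $\bar\partial\psi$ contributes $\prec\alpha$, by (\ref{shear}). The term in $\partial\psi$ is smooth, so by (\ref{block}) it contributes only its missing diagonal, $-\sum_j\partial\psi(z_j)+O_\prec(1/n)$. Since $2\Re\partial\psi=\dv\psi$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}{\rm(i)}]
Let $F$ equal $a+i\beta$ on $E$ and the holomorphic function of Lemma \ref{L2} outside. Then $\psi\,d\mu=\pi^{-1}\bar\partial F\,dx\,dy$ on all of $\C$. By the Cauchy--Pompeiu formula, $\Lambda=\Xi-a+\Re F(\infty)$ vanishes on $E$. Since the Jacobian of $F$ has integral zero,
\[
\int\psi\cdot\nabla a\,d\mu=\frac1{2\pi}\int_\C|\nabla\Re F|^2\,dx\,dy=\Gamma\sigma^2 .
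\]
By (\ref{geo}), $\psi\cdot\nabla a$ and $\dv\psi=\Delta a/(2\pi\rho)$ are $\ell$-bumps of height $\prec1/n(\ell)$. Thus (\ref{block}), (\ref{W}) and Lemma \ref{L3} give (\ref{crit}), with $c_0$ the value asserted in (\ref{mean}), once we show that $\sum_j|\Lambda(z_j)|\prec N^{-\varepsilon/2}$.

Fix $z_*\in\partial E$ and put $\psi_*=\psi(z_*)$. For every $z$,
\[
\Xi(z)=\psi_*\cdot\nabla V(z)+\Re\int\frac{\psi(w)-\psi_*}{z-w}\,d\mu(w)+(\psi(z)-\psi_*)\cdot\nabla\zeta(z).
\]
The first term is affine in $z$. In the second, $1/(z-w)$ is an affine function of $z$ plus $(z-z_*)^2(z_*-w)^{-2}(z-w)^{-1}$. As $\Lambda=0$ on $E$, the affine part of $\Xi$ so obtained is the first order Taylor polynomial of $a-\Re F(\infty)$ at $z_*$. Taking for $z_*$ the point of $E$ nearest to $z\notin E$, and using (\ref{zb}), we get
\[
|\Lambda(z)|\lesssim d(z)^2\Big(\sup_{[z_*,z]}(|D^2a|+\rho|D\psi|)+\int\frac{|\psi(w)-\psi_*|\,d\mu(w)}{|w-z_*|^2|w-z|}\Big).
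\]
An $s$-bump in $\psi$ with centre $z_0$ contributes to this at most
\[
C\log N\,\frac{1+\rho d(z)^2}{n(s)}\Big(1+\frac{|z_*-z_0|}s\Big)^{-3}.
\]
The term $D^2a$ obeys the same bound with $s=\ell$, and the centre $\bar z_0$ is symmetric. Let $J(t)$ be the sum of $1+\rho d^2$ over exterior particles with $|z_*-z_0|\le t$. By the last part of (\ref{geo}), it suffices to prove $J(t)\prec N^{-\varepsilon/2}n(t)$ for $\ell\le t\lesssim1$.

Particles with $d\prec\lambda$ contribute $\prec t/\lambda\lesssim N^{-\varepsilon/2}n(t)$. End particles contribute $\prec1+\rho N^{-4/3}$. Suppose that one of them is counted, and let $t'$ be $t$ plus the distance from $z_0$ to that end. Then $t'\le2t+O_\prec(N^{-2/3})$ and $N^\varepsilon\le n(t)\lesssim Nt'^{3/2}$. Hence $t'\asymp t$ and $t\ge B^2$, which gives $n(t)\asymp Nt^{3/2}$. Also $N^\varepsilon\lesssim\rho h(t)^2\lesssim\rho B^2t\asymp N^2t/\rho$. Therefore $\rho N^{-4/3}\lesssim N^{-\varepsilon}n(t)^{2/3}$, as required.
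\end{proof}

\medskip
We turn to Theorem \ref{T2}(ii) and Theorem \ref{T1}. For the latter take $z_0=0$, $\ell=1$ and $\varepsilon=1/10$. Since $x_0=\Re z_0$ stays away from the ends, $E\cap D(z_0,\ell)$ contains a disk of radius $\gtrsim\min(\ell,B)$. Its mass is $\gtrsim\min(N^\varepsilon,NB)$. If $NB\ge N^{\varepsilon/400}$, both results thus follow from part (i) with $\varepsilon/500$ in place of $\varepsilon$.

Assume then that $NB<N^{\varepsilon/400}$, and put
\[
P=N^{\varepsilon/200},\qquad\eta=P/N,\qquad n=N\ell\gtrsim N^\varepsilon,\qquad q_j=Ny_j^2/B .
\]
Let $\omega(x)=\sqrt{(4-x^2)_+}/2\pi$ and $\nu_1=\sum_j\delta_{x_j}-N\omega\,dx$. With overwhelming probability,
\begin{equation}\label{rig}
|y_j|\le\eta,\qquad q_j\le P,\qquad(|x_j|-2)_+\prec N^{-2/3},\qquad\sup_t|\nu_1((-\infty,t])|\prec P .
\end{equation}
The first three bounds follow from (\ref{out}), which gives $y_j\prec B+\lambda$. For the last, a step function of $x$ smoothed over a width $\eta$ agrees on $\operatorname{supp}\nu$ with a sum of $O(\log N)$ bumps of height $1$, to which (\ref{block}) applies. The smoothing affects a $\mu$-mass $O(P)$. The distribution functions of $N\omega$ and of the projection of $\mu$ differ by $O(NB)$.

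For real $x$ let $f_0(x)=a(x)$, $f_1(x)=\partial_ya(x)$ and
\[
g(x)=\frac2\pi\int_{-2}^2\frac{f_0(x)-f_0(t)}{x-t}\frac{dt}{\sqrt{4-t^2}},\qquad k_g(x,t)=\frac{g(x)-g(t)}{x-t}.
\]
This is the usual solution of the loop equation on the line \cite{J}. If $f_0(2\cos\theta)=\cos k\theta$ then $g(2\cos\theta)=\sin k\theta/\sin\theta$. Expansion in Chebyshev polynomials therefore gives
\begin{equation}\label{inv}
\frac x2g(x)-\int k_g(x,t)\omega(t)\,dt=f_0(x)+\text{const}\qquad(|x|\le2).
\end{equation}
It also shows that $\Gamma^{-1}\int gf_0'\omega$ is the surface term in (\ref{var}) for the function $f_0(2\cos\theta)$. That function differs from $a(z(\theta))$ by at most two $\ell$-bumps in $\theta$ of height $B/\ell$, and the bulk term is $O(B/\ell)$. So
\begin{equation}\label{v1}
\int gf_0'\,\omega\,dx=\Gamma\sigma^2+O(P/n).
\end{equation}

On $[-4,4]$ we have $|g^{(j)}(x)|\lesssim\ell(\ell+|x-x_0|)^{-1-j}$. This is clear for $\ell\gtrsim1$. For small $\ell$, $g$ is a multiple of the Hilbert transform of the $\ell$-bump $f_0(t)/\sqrt{4-t^2}$. Thus on $[-4,4]$, $g$ is a sum of one-variable $s$-bumps of height $1$ over dyadic $\ell\le s\lesssim1$. Both sides of (\ref{inv}) are uniformly smooth near $\pm2$. By Taylor's theorem and (\ref{rig}), the identity holds at every $x_j$ up to $O(N^{-2})$.

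We now choose
\[
\psi=N^{-1}\big(g(x)+iyg'(x)+iBf_1(x)\big),
\]
cut off between $|z|=3$ and $|z|=4$. For two particles $z,z'$,
\[
N\Re k_\psi(z,z')-k_g(x,x')=\frac{y-y'}{|z-z'|^2}\Big(y\{g'(x)-k_g\}-y'\{g'(x')-k_g\}+B\{f_1(x)-f_1(x')\}\Big).
\]
An $s$-bump in $g$ contributes $O(\eta s^{-2}\min(1,\eta/|x-x'|))$ to the right side, and does so only if $x$ or $x'$ is in its support. The same holds for $f_1$, with $s=\ell$. By (\ref{rig}), the sum over pairs is $\prec Ns\cdot\eta s^{-2}\cdot P\le P^2/\ell$.

Integration by parts and (\ref{rig}) give
\[
\iint k_g\,d\nu_1d\nu_1\prec P^2/\ell,\qquad\nu_1(g')\prec P/\ell,\qquad\nu_1(gf_0')\prec P/\ell,\qquad\nu_1(xg)\prec P .
\]
For the first we used that $\iint|\partial_x\partial_tk_g|\lesssim1/s$ for an $s$-bump $g$ of height $1$. Further,
\[
\psi\cdot\nabla V=\frac{xg}A+\frac{y^2g'}B+yf_1,\qquad S=\sum_j\big(f_0(x_j)+y_jf_1(x_j)\big)+O_\prec(P^2/n),
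\]
while $\dv\psi=2g'/N$ and $1/A=1/2+O(B)$. Inserting these facts, (\ref{inv}) and (\ref{v1}) gives
\begin{equation}\label{thin}
\begin{aligned}
W&=S+\frac1N\sum_jg'(x_j)q_j+\text{const}+O_\prec(P^2/n),\\
\sum_j\psi\cdot\nabla a(z_j)&=\Gamma\sigma^2+O_\prec(P/n),
\end{aligned}
\end{equation}
with a deterministic constant.

The term containing the $q_j$ has no counterpart on the line, and it need not be small. We show that it is nearly deterministic. Label the particles so that $x_1<\dots<x_N$, and now put $R=\lceil N^{\varepsilon/2}\rceil$, $\alpha=R^{-1/10}$ and $Y_m=q_{m+1}+\dots+q_{m+R}$. Note that $P\le\alpha^{-1/10}$.

\begin{lemma}\label{L4}
$\displaystyle\frac1{NR}\sum_{m=0}^{N-R}\|Y_m-\langle Y_m\rangle\|\lesssim\alpha^{4/5}$.
\end{lemma}

\begin{proof}
We show that $Y_m$ is nearly monotone in the local density, even when different blocks are taken from independent samples. Blocks of consecutive particles, rescaled to a common interval, are also compared in \cite{BEY}, for a different purpose.

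Let $(1+\alpha)N/2\le m\le(1-\alpha/2)N$, $\Delta=\lceil\alpha^2N\rceil$ and $m'=m+\Delta$. Take a second, independent copy of the plasma, marked by primes. Let $I=(x_m,x_{m+R+1})$, $I'=(x'_{m'},x'_{m'+R+1})$ and $e^\delta=|I'|/|I|$. In this range the derivative of $-\log\omega$ with respect to the mass variable $\int^x\omega$ is $x/((4-x^2)\omega)$, which lies between $c\alpha$ and $C/\alpha$. By (\ref{rig}), $I$ and $I'$ have $N\omega$-mass $R+O_\prec(P)$. Hence
\[
\alpha^3\lesssim\delta\lesssim\alpha
\]
with overwhelming probability.

Move the $R$ particles over $I$ into the second copy by the similarity $z\mapsto x'_{m'}+e^\delta(z-x_m)$. Move the $R$ particles over $I'$ into the first copy by its inverse. This is an involution on pairs of ordered configurations. It preserves Lebesgue measure, because the other particles are fixed and the two Jacobians cancel. So the change $\delta H$ in the total energy satisfies $\langle e^{-\Gamma\delta H}\rangle=1$, and $\delta H\ge-L$ with overwhelming probability. The changes in the interactions within the two blocks cancel exactly. We claim that
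\begin{equation}\label{swap}
\delta H=\tfrac12(e^{2\delta}-1)Y_m-\tfrac12(1-e^{-2\delta})Y'_{m'}+O_\prec(P^4/\alpha).
\end{equation}

The explicit terms come from the part $Ny^2/2B$ of $V$. To estimate the rest, translate and dilate each copy so that its interval becomes $(0,R+1)$. By (\ref{rig}), the block particles are then at points $p_j,p_j'=j+O_\prec(P)$, $1\le j\le R$. All particles have imaginary part $O(P)$. The image of $N\omega\,dx$ has density $O(1/\alpha)$ everywhere. On the interval its density is $1+O_\prec(P/R)$, with Lipschitz constant $O(1/(\alpha N))$.

Let $\Omega(p)$ be the potential of the particles outside the block plus $Nx^2/2A$, as a function of the new coordinate. Define $\Omega'$ likewise for the second copy. The remainder in (\ref{swap}) is
\[
\sum_{j=1}^R\big\{(\Omega-\Omega')(p_j')-(\Omega-\Omega')(p_j)\big\}.
\]
If $|\Im p|\lesssim P$, and $\Re p$ lies in the interval at distance $t\ge P$ from its ends, then
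\[
2\partial\Omega(p)=\log\frac{\Re p}{R+1-\Re p}+O_\prec\Big(\frac P{\alpha t}\Big).
\]
Indeed, dropping the imaginary parts in $\sum_k1/(p-p_k)$, the sum over outside particles, costs $O_\prec(P/(\alpha t))$. Replacing the sum by an integral against the image of $N\omega$ costs $O_\prec(P/t)$, by (\ref{rig}). Replacing $A$ by $2$ costs $O(B/\alpha)$. The identity ${\rm p.v.}\!\int\omega(v)\,dv/(x-v)=x/2$ then leaves the principal value integral over the interval itself, which gives the logarithm.

The same formula holds for $\Omega'$, so the logarithms cancel. Hence the indices $P^2\le j\le R-P^2$ contribute $\prec P^2/\alpha$ in all.

For each of the other $O(P^2)$ indices, $\Omega(p_j')-\Omega(p_j)\prec P^2/\alpha$, and likewise for $\Omega'$. To check this, note that there are $\prec P^2/\alpha$ outside particles within distance $CP^2$. Each contributes $O(L)$, because by Lemma \ref{L1} both $\Re p_j$ and $\Re p_j'$ are at least $e^{-L}$ from the ends of the interval. A particle at a larger distance $v$ contributes $\prec P/v$, and the confining term contributes $\prec P/\alpha$. This proves (\ref{swap}).

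It follows that, with overwhelming probability,
\[
Y'_{m+\Delta}\le e^{2\delta}Y_m+O_\prec(P^4\alpha^{-4})\le Y_m+\alpha^{4/5}R .
\]
Average over one copy or the other, using Jensen's inequality. For $(\frac12+\alpha)N\le m\le(1-\alpha)N$ we find that, up to errors of norm $O(N^{-1})$,
\[
\langle Y_{m+\Delta}\rangle-\alpha^{4/5}R\le Y_m\le\langle Y_{m-\Delta}\rangle+\alpha^{4/5}R .
\]
Thus $\|Y_m-\langle Y_m\rangle\|\le\langle Y_{m-\Delta}\rangle-\langle Y_{m+\Delta}\rangle+3\alpha^{4/5}R$. On summing over $m$, the differences telescope to $O(\Delta RP)$. The left half of the system is treated by symmetry. Each of the remaining $O(\alpha N)$ values of $m$ contributes $O(RP)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} and Theorem \ref{T2}{\rm(ii)}]
Define $\gamma_m\in[-2,2]$ by $\int_{-2}^{\gamma_m}\omega=m/N$. Let $\mathfrak m$ be the measure with mass $\|Y_m-\langle Y_m\rangle\|/(NR)$ at $\gamma_m$. By (\ref{rig}), $\gamma_{j-R}\le x_j\le\gamma_{j+R}$ for $R\le j\le N-R$. Since the supremum and total variation of $g'$ are $O(1/\ell)$,
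\[
\sum_jg'(x_j)q_j=\frac1R\sum_mg'(\gamma_m)Y_m+O_\prec(PR/\ell).
\]
Hence (\ref{thin}) gives (\ref{crit}) with
\[
\mathcal E\lesssim N^{-\varepsilon/4}+\int\frac{\ell\,d\mathfrak m(x)}{(\ell+|x-x_0|)^2}.
\]
For $\ell=1$ the integral is $O(\alpha^{4/5})$ by Lemma \ref{L4}, which proves Theorem \ref{T1}. For any $\ell$ it is at most a constant times the Hardy--Littlewood maximal function of $\mathfrak m$ at $x_0$. Let $\mathcal X$ be the set where that function exceeds $\alpha^{2/5}$. By the weak type inequality $\mathcal X$ has measure $O(\alpha^{2/5})$, which proves Theorem \ref{T2}(ii).
\end{proof}

\medskip
An exactly solvable statistic provides a check. Take $a=x^2/A+y^2/B$, which by (\ref{cond}) can be cut off outside $|z|=3$ at negligible cost. By scaling in (\ref{H}), $\Gamma NS/2$ has the gamma distribution with parameter $N+\Gamma N(N-1)/4$. So for every $\tau$,
\[
\langle S\rangle=\frac N2+\frac2\Gamma-\frac12,\qquad\operatorname{Var}S=\frac1\Gamma+O(N^{-1}).
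\]
The mean agrees with (\ref{mean}). In (\ref{var}) the bulk term is $(1-\tau^2)/\Gamma$ and the surface term is $\tau^2/\Gamma$. The variance passes from the bulk to the surface as the ellipse collapses, while the total stays fixed.

The formula for the mean, unlike that for the variance, does not hold for all $\tau$. For $a=x^2$, the same scaling on the line gives $\langle S\rangle-\int a\,d\mu\to2/\Gamma-1$ as $\tau\to1$ with $N$ fixed, whereas the correction in (\ref{mean}) tends to $0$. Some condition on the width is therefore needed for (\ref{mean}) when $\Gamma\ne2$.

\begin{thebibliography}{99}\small
\bibitem{FKS} Y.V.~Fyodorov, B.A.~Khoruzhenko and H.-J.~Sommers, Almost Hermitian random matrices: crossover from Wigner--Dyson to Ginibre eigenvalue statistics, Phys. Rev. Lett. 79 (1997) 557.
\bibitem{F} P.J.~Forrester, Fluctuation formula for complex random matrices, J. Phys. A 32 (1999) L159.
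\bibitem{RV} B.~Rider and B.~Vir\'ag, The noise in the circular law and the Gaussian free field, Int. Math. Res. Not. (2007); arXiv:math/0606663.
\bibitem{AHM} Y.~Ameur, H.~Hedenmalm and N.~Makarov, Random normal matrices and Ward identities, Ann. Probab. 43 (2015) 1157.
\bibitem{LS} T.~Lebl\'e and S.~Serfaty, Fluctuations of two dimensional Coulomb gases, Geom. Funct. Anal. 28 (2018) 443.
\bibitem{BBNY} R.~Bauerschmidt, P.~Bourgade, M.~Nikula and H.-T.~Yau, The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem, Adv. Theor. Math. Phys. 23 (2019) 841.
\bibitem{S} S.~Serfaty, Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature, Ann. Inst. H. Poincar\'e Probab. Statist. 59 (2023) 1074.
\bibitem{J} K.~Johansson, On fluctuations of eigenvalues of random Hermitian matrices, Duke Math. J. 91 (1998) 151.
\bibitem{BL} F.~Bekerman and A.~Lodhia, Mesoscopic central limit theorem for general $\beta$-ensembles, Ann. Inst. H. Poincar\'e Probab. Statist. 54 (2018) 1917.
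\bibitem{ADM} G.~Akemann, M.~Duits and L.D.~Molag, Fluctuations in various regimes of non-Hermiticity and a holographic principle, arXiv:2412.15854.
\bibitem{Am} Y.~Ameur, A localization theorem for the planar Coulomb gas in an external field, Electron. J. Probab. 26 (2021); arXiv:1907.00923.
\bibitem{LLZ} G.~Lambert, T.~Lebl\'e and O.~Zeitouni, Law of large numbers for the maximum of the two-dimensional Coulomb gas potential, arXiv:2303.09912.
\bibitem{LZ} T.~Lebl\'e and O.~Zeitouni, A local CLT for linear statistics of 2D Coulomb gases, arXiv:2005.12163.
\bibitem{W} H.~Whitney, Differentiable even functions, Duke Math. J. 10 (1943) 159.
\bibitem{BEY} P.~Bourgade, L.~Erd\H os and H.-T.~Yau, Universality of general $\beta$-ensembles, Duke Math. J. 163 (2014) 1127.
\end{thebibliography}

\end{document}
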